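\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\var}{\mathsf{Var}\,}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\btheta}{\bm{\Theta}}
\newcommand{\ind}[1]{\mathcal{I}\{#1\}}
\newcommand{\avg}[1]{\langle #1\rangle_n}
\newcommand{\toP}{\xrightarrow[n\to\infty]{\P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{An Elementary Consistency Proof for Conditional Least Squares in Claims Reserving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parametric claims reserving requires development curves to be estimated from one run-off triangle. Pe\v{s}ta and Okhrin derived the consistency of conditional least squares for this task from limit theorems for martingale differences and mixingales, stochastic equicontinuity, and the implicit function theorem.

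Their two consistency theorems and the resulting corollary are proved here by one short argument, which uses the inequalities of Chebyshev and Markov and a finite cover. The mixingale assumption and all differentiability assumptions turn out to be unnecessary.
\end{abstract}

\begin{keyword}
claims reserving \sep run-off triangle \sep conditional least squares \sep consistency
\end{keyword}

\end{frontmatter}

\section{Introduction}
Reserves in non-life insurance are commonly calculated from a triangle of past claims. The chain ladder model of \citet{mack} and its time series version by \citet{BBMW} introduce new parameters with every development period. The \emph{conditional mean and variance} (CMV) model of \citet{PO} has a fixed number of parameters instead, and it permits dependent errors within an accident year. The main theoretical result for this model is the consistency of the \emph{conditional least squares} (CLS) estimates \citep[Theorems~1 and~2, Corollary~3]{PO}. The aim of this paper is to prove that result by elementary means.

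The original proof, which is the only one known to us, treats the mean and the variance separately. Pointwise convergence of the two criteria is taken from laws of large numbers for martingale difference arrays and for mixingale arrays. It is then made uniform by stochastic equicontinuity, in the manner of \citet{Newey} and \citet{Andrews}. These steps quote Theorems~19.7, 19.11, 21.9, and~21.10 of \citet{Davidson}. Theorem~4.2.1 of \citet{Bierens} and the implicit function theorem complete the argument.

Two features of the problem replace all of these tools. First, the accident years are \emph{independent}, so a bounded array concentrates column by column, whatever the dependence along the rows. Second, the losses are \emph{nonnegative}, so the cells with a large Lipschitz constant can be discarded from a lower bound. On the remaining cells, differences of losses are bounded and Chebyshev's inequality applies. We never need to show that the criteria themselves converge, even pointwise.

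This also avoids a delicate step. The original proof passes, without further argument, from $\mathcal{O}_{\P}(1)$ Lipschitz constants for the cells to an $\mathcal{O}_{\P}(1)$ constant for their average. Averaging alone does not give this, as independent copies of a positive variable with infinite mean show. Our proof does not average these constants.

The use of one-sided bounds on finitely many balls is due to \citet{Wald}, and it was carried over to general losses by \citet{Huber}. \citet{Hoadley} combined it with truncation and uniform integrability for independent, non-identically distributed data. We borrow these ideas. For later versions, see \citet{CC} in the identically distributed case and \citet{BSS} for triangular arrays. Theorem~2.2 of the last paper is close to what is needed here. However, it asks for independent summands whose averaged laws converge, and for uniform integrability of the uncentered loss at the true parameter. These conditions are not assumed for the CLS variance estimate. Our contribution is to truncate according to the Lipschitz constant, which makes Wald's argument short under the available assumptions.

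Section~\ref{sec_claims} fixes the notation and records a variance bound. Section~\ref{sec_model} recalls the model. Section~\ref{sec_est} contains the consistency statements with their proofs, and Section~\ref{sec_concl} discusses their scope.

\section{Claims Reserving Notation}\label{sec_claims}
Let $Y_{i,j}$ be the cumulative claim amount of accident year $i$ after $j$ development periods. At time $n$, the cells with $i+j\leq n+1$ are known. The sequence $\{Y_{i,j}\}_j$ is called \emph{row} $i$. As in \citet[Section~3]{PO}, the rows are independent throughout.

For an array $x=\{x_{i,j}\}_{i\geq1,j\geq2}$, write
\[
\avg{x}=\frac{1}{n-1}\sum_{j=2}^{n}\frac{1}{n+1-j}\sum_{i=1}^{n+1-j}x_{i,j}
\]
for the mean of its column means. Operations inside the brackets act cell by cell, and $\mathcal{I}$ denotes an indicator.

Suppose that $|X_{i,j}|\leq c$ and that each $X_{i,j}$ is determined by row $i$. The mean of a column with $m$ entries has standard deviation at most $c/\sqrt{m}$. Standard deviation is subadditive, so
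\begin{equation}\label{sd}
\sqrt{\var\avg{X}}\leq\frac{1}{n-1}\sum_{m=1}^{n-1}\frac{c}{\sqrt{m}}\leq\frac{2c}{\sqrt{n-1}}.
\end{equation}

\section{Conditional Mean and Variance Model}\label{sec_model}
The parameters $\balpha$ and $\bbeta$ range over subsets $\btheta_1$ and $\btheta_2$ of Euclidean spaces. Only the following part of the model is needed.

\begin{definition}[CMV model]\label{def:CMV}
The claims satisfy
\[
Y_{i,j}=\mu(Y_{i,j-1},\balpha,j)+\sigma(Y_{i,j-1},\bbeta,j)\,\eps_{i,j}(\balpha,\bbeta),
\]
with $\mu$ continuous in $\balpha$ and with $\sigma>0$ continuous in $\bbeta$. For each $\bbeta$, the rows of errors $\{\eps_{i,j}(\cdot,\bbeta)\}_j$ are copies of one process, and
\begin{equation}\label{second}
\E\,\eps_{i,j}^2(\balpha,\bbeta)=s(\balpha,\bbeta)<\infty\quad\text{for all }i,j.
\end{equation}
\end{definition}

We abbreviate
\[
r_{i,j}(\balpha)=Y_{i,j}-\mu(Y_{i,j-1},\balpha,j),\qquad\sigma_{i,j}(\bbeta)=\sigma(Y_{i,j-1},\bbeta,j).
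\]

\citet{PO} also require the errors to be stationary and Markov, with a marginal density. They introduce $s$ as the conditional variance of errors that are conditionally centered at every parameter value. This implies~\eqref{second}, and it is as a second moment that $s$ enters their proof. We retain only~\eqref{second}, because a conditional variance cannot identify $\balpha$. Indeed, $Y_{1,1}$ is measurable with respect to their information set $\mathcal{F}_{1,1}$, so their definition, read literally, gives
\begin{equation}\label{literal}
s(\balpha,\bbeta)=\var[Y_{1,2}\,|\,\mathcal{F}_{1,1}]/\sigma_{1,2}^2(\bbeta),
\end{equation}
which is free of $\balpha$. Definition~\ref{def:CMV} does not have this defect. For example, take $\mu=\alpha$, $\sigma=\beta$, and independent, identically distributed claims with mean $\alpha^*$ and variance one. Then $s(\alpha,\beta)=[1+(\alpha-\alpha^*)^2]/\beta^2$.

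\section{Parameter Estimation}\label{sec_est}
Both estimates minimize an average of nonnegative losses over the triangle.

\begin{definition}[CLS estimates]\label{def:CLS}
Put
\[
M_n(\balpha,\bbeta)=\avg{r^2(\balpha)/\sigma^2(\bbeta)},\qquad
V_n(\balpha,\bbeta)=\avg{[r^2(\balpha)-\sigma^2(\bbeta)]^2}.
\]
Let $\widehat{\balpha}(\bbeta)$ be any measurable minimizer of $M_n(\cdot,\bbeta)$ on $\btheta_1$, and let $\widehat{\bbeta}(\balpha)$ be any measurable minimizer of $V_n(\balpha,\cdot)$ on $\btheta_2$.
\end{definition}

\subsection{Nonnegative Losses on a Triangle}
A \emph{modulus} is a deterministic nondecreasing function $g:[0,\infty)\to[0,\infty)$ with $g(\delta)\downarrow0$ as $\delta\downarrow0$. Moduli serve only as upper bounds. After adding $\delta$ to $g(\delta)$, we may therefore take them to be positive for $\delta>0$.

Let $\Theta$ be a compact subset of a Euclidean space. Let $f_{i,j}:\Theta\to[0,\infty)$ be continuous random functions with finite means, where $f_{i,j}$ is determined by row $i$. Given a modulus $g$, define the Lipschitz constant of a cell by
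\[
L_{i,j}=\sup\left\{\frac{|f_{i,j}(\theta)-f_{i,j}(\theta')|}{g(\delta)}:\ \theta,\theta'\in\Theta,\ \delta>\|\theta-\theta'\|\right\}\in[0,\infty].
\]
By continuity, $\theta$ and $\theta'$ may be restricted to a countable dense set. Hence $L_{i,j}$ is a random variable determined by row $i$. For the same reason, if $Z\geq0$ and $|f_{i,j}(\theta)-f_{i,j}(\theta')|\leq Zg(\|\theta-\theta'\|)$ a.s.\ for each pair $\theta,\theta'$, then $L_{i,j}\leq Z$ a.s.

\begin{lemma}[Consistency by discarding cells]\label{lem}
Assume that, for every $\theta\in\Theta$,
\begin{enumerate}[(a)]
\item $\E\avg{f(\theta)}\to q(\theta)$, where $q$ is continuous and has a unique minimizer $\theta^*$,
\item $\rho_K(\theta):=\limsup_{n\to\infty}\E\avg{f(\theta)\ind{L>K}}$ tends to $0$ as $K\to\infty$.
\end{enumerate}
Then measurable minimizers $\widehat{\theta}_n$ of $\avg{f(\cdot)}$ converge to $\theta^*$ in probability.
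\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and let $F=\{t\in\Theta:\|t-\theta^*\|\geq\epsilon\}$. Since $F$ is compact, there is $\eta>0$ such that $q\geq q(\theta^*)+4\eta$ on $F$. Fix also $K_0>0$.

For each $t\in F$, choose $K_t\geq K_0$ with $\rho_{K_t}(t)\leq\eta$, and then $\delta_t>0$ with $K_tg(\delta_t)\leq\eta$. The variables
\[
X^t_{i,j}=[f_{i,j}(t)-f_{i,j}(\theta^*)]\,\ind{L_{i,j}\leq K_t}
\]
are determined by their rows and satisfy $|X^t_{i,j}|\leq K_tg(1+\|t-\theta^*\|)$. As $f_{i,j}(\theta^*)\geq0$,
\[
\liminf_{n\to\infty}\E\avg{X^t}\geq q(t)-\rho_{K_t}(t)-q(\theta^*)\geq3\eta.
\]
Thus~\eqref{sd} and Chebyshev's inequality give
\begin{equation}\label{cheb}
\P\left(\avg{X^t}\leq2\eta\right)\to0.
\end{equation}

Whenever $\|\theta-t\|<\delta_t$, we have
\begin{equation}\label{key}
f_{i,j}(\theta)-f_{i,j}(\theta^*)\geq X^t_{i,j}-\eta-f_{i,j}(\theta^*)\ind{L_{i,j}>K_0}.
\end{equation}
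If $L_{i,j}\leq K_t$, this follows from $f_{i,j}(\theta)\geq f_{i,j}(t)-\eta$. Otherwise it follows from $f_{i,j}(\theta)\geq0$.

Put $R_n=\avg{f(\theta^*)\ind{L>K_0}}$, which does not depend on $t$. On the event $\|\widehat{\theta}_n-t\|<\delta_t$, averaging~\eqref{key} at $\theta=\widehat{\theta}_n$ yields $0\geq\avg{X^t}-\eta-R_n$. Then $\avg{X^t}\leq2\eta$ or $R_n>\eta$. Finitely many of the balls $\{\theta:\|\theta-t\|<\delta_t\}$ cover $F$. Therefore, by~\eqref{cheb} and Markov's inequality,
\[
\limsup_{n\to\infty}\P(\widehat{\theta}_n\in F)\leq\limsup_{n\to\infty}\P(R_n>\eta)\leq\rho_{K_0}(\theta^*)/\eta.
\]
Let $K_0\to\infty$.
\end{proof}

\subsection{Consistency in the CMV Model}
It remains to check condition~(b) for the two losses of Definition~\ref{def:CLS}.

\begin{theorem}[CLS consistency for the mean]\label{thm:M}
In the CMV model, fix $\bbeta\in\btheta_2$ and suppose that
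\begin{enumerate}[(i)]
\item for each $\balpha$, the array $\{r_{i,j}^2(\balpha)/\sigma_{i,j}^2(\bbeta)\}_{i,j}$ is uniformly integrable,
\item there are a modulus $g$ and random variables $C_j\geq0$ such that
\[
|r_{i,j}^2(\balpha)-r_{i,j}^2(\balpha')|\leq C_j\,g(\|\balpha-\balpha'\|)\quad\text{a.s.}
\]
for all $i,j,\balpha,\balpha'$, and $C_j=\mathcal{O}_{\P}(\sigma_{i,j}^2(\bbeta))$ as $j\to\infty$ for every $i$,
\item $\btheta_1$ is compact, and $s(\cdot,\bbeta)$ is continuous with a unique minimizer $\balpha^*(\bbeta)$.
\end{enumerate}
Then $\widehat{\balpha}(\bbeta)\toP\balpha^*(\bbeta)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem} to $f_{i,j}(\balpha)=r_{i,j}^2(\balpha)/\sigma_{i,j}^2(\bbeta)=\eps_{i,j}^2(\balpha,\bbeta)$. Condition~(a) follows from~\eqref{second} and~(iii). Put $p(K)=\limsup_n\avg{\P(L>K)}$. For every $a>0$,
\[
\rho_K(\balpha)\leq\sup_{i,j}\E\left[f_{i,j}(\balpha)\ind{f_{i,j}(\balpha)>a}\right]+a\,p(K).
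\]
By~(i), the supremum tends to $0$ as $a\to\infty$. So~(b) holds once $p(K)\to0$. The rows of errors are copies of each other, so $L_{i,j}$ has the law of $L_{1,j}$. By~(ii), $L_{1,j}\leq C_j/\sigma_{1,j}^2(\bbeta)$ a.s., and hence
\[
p(K)\leq\limsup_{j\to\infty}\P\left(C_j>K\sigma_{1,j}^2(\bbeta)\right)\xrightarrow[K\to\infty]{}0.\qedhere
\]
\end{proof}

The last step is the only place in this paper where the rows of errors are used as copies of each other, and it regards them as functions of $\balpha$. This excludes no case of the original Theorem~1. By~\eqref{literal}, the literal hypotheses of that theorem reduce $\btheta_1$ to one point, and then copies for each $\balpha$ are also copies as functions of $\balpha$.

Other readings of the original assumption~(ii) do not need identically distributed rows at all. If its $\mathcal{O}_{\P}$ bound is uniform in $i$, then $p(K)\to0$ follows directly from $L_{i,j}\leq C_j/\sigma_{i,j}^2(\bbeta)$. The same conclusion holds if one grants that the averaged constant $Z_n=\avg{C/\sigma^2(\bbeta)}$ is $\mathcal{O}_{\P}(1)$, since $\avg{\ind{L>K}}\leq\min\{1,Z_n/K\}$ a.s.

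For the variance parameter, the limiting criterion of \citet{PO} is
\[
v(\balpha,\bbeta)=\lim_{n\to\infty}\E V_n(\balpha,\bbeta).
\]
As in their paper, the existence of this finite limit is part of the assumptions.

\begin{theorem}[CLS consistency for the variance]\label{thm:V}
In the CMV model, fix $\balpha\in\btheta_1$, put $f_{i,j}(\bbeta)=[r_{i,j}^2(\balpha)-\sigma_{i,j}^2(\bbeta)]^2$, and suppose that
\begin{enumerate}[(i)]
\item for each $\bbeta$, the array $\{f_{i,j}(\bbeta)-\E f_{i,j}(\bbeta)\}_{i,j}$ is uniformly integrable,
\item there are a modulus $h$ and random variables $D_j\geq0$ such that
\[
|f_{i,j}(\bbeta)-f_{i,j}(\bbeta')|\leq D_j\,h(\|\bbeta-\bbeta'\|)\quad\text{a.s.}
\]
for all $i,j,\bbeta,\bbeta'$, and $D_j=\mathcal{O}_{\P}(1)$ as $j\to\infty$,
\item $\btheta_2$ is compact, and $v(\balpha,\cdot)$ is continuous with a unique minimizer $\bbeta^*(\balpha)$.
\end{enumerate}
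Then $\widehat{\bbeta}(\balpha)\toP\bbeta^*(\balpha)$. The rows of errors need not be identically distributed.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem} with the modulus $h$. Condition~(a) is~(iii). We have $L_{i,j}\leq D_j$ a.s.\ and $f_{i,j}\leq|f_{i,j}-\E f_{i,j}|+\E f_{i,j}$, where $\E f_{i,j}\geq0$. Consequently,
\[
\rho_K(\bbeta)\leq\sup_{i,j}\E\left[|f_{i,j}(\bbeta)-\E f_{i,j}(\bbeta)|\,\ind{D_j>K}\right]+v(\balpha,\bbeta)\sup_j\P(D_j>K).
\]
Each $D_j$ is finite, so~(ii) gives $\sup_j\P(D_j>K)\to0$ as $K\to\infty$. The second term therefore tends to $0$, and by~(i) so does the first. This proves~(b).
\end{proof}

\begin{corollary}[Consistency at the true parameter]\label{cor}
Let $(\balpha^*,\bbeta^*)$ minimize both $s$ and $v$ on $\btheta_1\times\btheta_2$. If the assumptions of Theorem~\ref{thm:M} hold at $\bbeta^*$ and those of Theorem~\ref{thm:V} hold at $\balpha^*$, then
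\[
\left(\widehat{\balpha}(\bbeta^*),\widehat{\bbeta}(\balpha^*)\right)\toP(\balpha^*,\bbeta^*).
\]
\end{corollary}

\begin{proof}
The point $\balpha^*$ minimizes $s(\cdot,\bbeta^*)$, whose only minimizer is $\balpha^*(\bbeta^*)$. Hence $\balpha^*(\bbeta^*)=\balpha^*$, and likewise $\bbeta^*(\balpha^*)=\bbeta^*$. Theorems~\ref{thm:M} and~\ref{thm:V} give the convergence of the two coordinates.
\end{proof}

\section{Conclusions and Discussion}\label{sec_concl}
Theorems~\ref{thm:M} and~\ref{thm:V} and Corollary~\ref{cor} contain, respectively, Theorems~1 and~2 and Corollary~3 of \citet{PO}. All three rest on the variance bound~\eqref{sd} and the cellwise inequality~\eqref{key}.

Several of the original assumptions were never used. The \emph{dependence within an accident year is unrestricted}: neither the Markov property nor the mixingale condition~(iii) of their Theorem~2 is required. Continuity of $s(\cdot,\bbeta)$ and $v(\balpha,\cdot)$ replaces the Lipschitz property. The corollary needs \emph{no derivatives}, no Hessian conditions, and no interior location of the true parameter.

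As in the original statements, each parameter is estimated with the other one held fixed. No claim is made here about the alternating algorithm that updates both parameters, the copula estimate, or the bootstrap.

\begin{thebibliography}{99}

\bibitem[Andrews(1992)]{Andrews}
Andrews, D.W.K., 1992. Generic uniform convergence. Econometric Theory 8, 241--257.

\bibitem[Bierens(1994)]{Bierens}
Bierens, H.J., 1994. Topics in Advanced Econometrics. Cambridge University Press, Cambridge.

\bibitem[B\"ucher et~al.(2025)]{BSS}
B\"ucher, A., Segers, J., Staud, T., 2025. Consistency of M-estimators for non-identically distributed data: the case of fixed-design distributional regression. arXiv:2511.11067.

\bibitem[Buchwalder et~al.(2006)]{BBMW}
Buchwalder, M., B\"uhlmann, H., Merz, M., W\"uthrich, M.V., 2006. The mean square error of prediction in the chain ladder reserving method (Mack and Murphy revisited). ASTIN Bulletin 36, 521--542.

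\bibitem[Chafa\"{\i} and Concordet(2007)]{CC}
Chafa\"{\i}, D., Concordet, D., 2007. On the strong consistency of asymptotic M-estimators. Journal of Statistical Planning and Inference 137, 2774--2783.

\bibitem[Davidson(1994)]{Davidson}
Davidson, J., 1994. Stochastic Limit Theory. Oxford University Press, Oxford.

\bibitem[Hoadley(1971)]{Hoadley}
Hoadley, B., 1971. Asymptotic properties of maximum likelihood estimators for the independent not identically distributed case. Annals of Mathematical Statistics 42, 1977--1991.

\bibitem[Huber(1967)]{Huber}
Huber, P.J., 1967. The behavior of maximum likelihood estimates under nonstandard conditions. In: Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability, Vol.~1. University of California Press, Berkeley, pp.~221--233.

\bibitem[Mack(1993)]{mack}
Mack, T., 1993. Distribution-free calculation of the standard error of chain ladder reserve estimates. ASTIN Bulletin 23, 213--225.

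\bibitem[Newey(1991)]{Newey}
Newey, W.K., 1991. Uniform convergence in probability and stochastic equicontinuity. Econometrica 59, 1161--1167.

\bibitem[Pe\v{s}ta and Okhrin(2014)]{PO}
Pe\v{s}ta, M., Okhrin, O., 2014. Conditional least squares and copulae in claims reserving for a single line of business. Insurance: Mathematics and Economics 56, 28--37. Statements are cited from the 2013 preprint, arXiv:1306.4529.

\bibitem[Wald(1949)]{Wald}
Wald, A., 1949. Note on the consistency of the maximum likelihood estimate. Annals of Mathematical Statistics 20, 595--601.

\end{thebibliography}

\end{document}
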